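# The Minimax Rates of $\ell_p$-Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign descent, its spectral counterpart, and entropic mirror descent are designed for objectives that are smooth with respect to a non-Euclidean norm. The optimal convergence rates in these geometries have been known only up to logarithmic factors. We determine the minimax error of deterministic first-order methods for every $\ell_p$-norm and every Schatten $p$-norm with $p\ge2$. The result covers all Hölder exponents, all dimensions $d$ and all query budgets $T$, and its constants are universal. For Lipschitz gradients and $T\le d$, the rate is $\Theta(1/T)$ in the maximum norm and $\Theta(\min\{T,\log(ed/T)\}/T^2)$ in the $\ell_1$-norm. Hence (i) sign descent with weight decay is optimal up to a constant, and (ii) the factor $\log d$ in accelerated entropic methods is necessary in high dimension but disappears as $T$ approaches $d$. The lower bounds use an asymmetric soft maximum with a dimension-free smoothness constant. The upper bounds use a method that interpolates between mirror descent and the center-of-gravity method.

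## 1 Introduction

We study the minimization of a differentiable convex function $f\colon\mathbb R^d\to\mathbb R$ over a ball $\{x:\|x\|\le R\}$ under the assumption

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^\nu\qquad\text{for all }x\ne y. \tag{1}$$

Here $\|\cdot\|_*$ is the dual norm and $\nu\in[0,1]$, with $\nu=1$ the usual smooth case. A first-order method knows the norm and the parameters. It queries $(f(x),\nabla f(x))$ at up to $T$ adaptively chosen points and then outputs a point of the ball. The *minimax error* $E(T)$ is the smallest worst-case suboptimality of a deterministic method. It scales as $LR^{1+\nu}$, so we set $L=R=1$ and write $B$ for the unit ball.

The norm determines which methods are natural. For the maximum norm, the Frank–Wolfe method is sign descent with weight decay,

$$x_{t+1}=(1-\alpha_t)x_t-\alpha_t\operatorname{sign}(\nabla f(x_t)), \tag{2}$$

and has error at most $8/(T+2)$ when $\nu=1$ (Jaggi, 2013). The spectral norm gives the same update with the sign replaced by the polar factor. The $\ell_1$-norm leads to entropic mirror descent and its accelerated version.

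**Existing Bounds.** Nemirovski and Yudin (1983) developed the complexity theory of nonsmooth problems and of smooth Euclidean problems. Accelerated methods for other norms are due to Nemirovski and Nesterov (1985) and Nesterov (2005); see also d'Aspremont et al. (2018). Guzmán and Nemirovski (2015) proved lower bounds for all $\ell_p$-norms by smoothing a maximum of affine functions. Diakonikolas and Guzmán (2020) extended this approach to randomized and parallel methods.

In high dimension, these results give the correct order for each fixed $2\le p<\infty$. For $p=\infty$ and $p<2$ they leave the gaps shown in Table 1, which to our knowledge have remained open. In particular, they do not exclude a method that beats Eq. (2) by an unbounded factor. For $T>d$, the center-of-gravity method needs $O(d\log(1/\varepsilon))$ queries to reach error $\varepsilon$. That guarantee catches up with the rates in the table only after order $d\log d$ queries.

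| Norm | Guzmán–Nemirovski lower bound | Known upper bound | Minimax rate (Theorem 1) |
|---|---|---|---|
| $\ell_\infty$ | $\frac1{T\log T}$ | $\frac1T$ | $\frac1T$ |
| $\ell_p$, $2\le p<\infty$ | $\frac{T^{-1-2/p}}{\min\{p,\log T\}}$ | $T^{-1-2/p}$ | $T^{-1-2/p}$ |
| $\ell_p$, $1<p<2$ | $\frac1{T^2\log T}$ | $\frac{\min\{q,T,\log d\}}{T^2}$ | $\frac{\min\{q,T,\log(ed/T)\}}{T^2}$ |
| $\ell_1$ | $\frac1{T^2\log T}$ | $\frac{\min\{T,\log d\}}{T^2}$ | $\frac{\min\{T,\log(ed/T)\}}{T^2}$ |

*Table 1: Orders of magnitude for $\nu=1$ and $2\le T\le cd$. Throughout, $1/p+1/q=1$.*

**Contributions.** We close all of these gaps and determine how the polynomial rates turn into exponential ones. This requires improvements on both sides. For the lower bounds, we construct a soft maximum whose smoothness constant does not grow with the number of arguments and which reveals its arguments only in a prescribed order. For the upper bounds, we couple steepest descent with an online learner whose potential is a regularized Wills functional.

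## 2 The Minimax Rates

The rates are described by a sequence $\gamma_1,\dots,\gamma_d$. For the $\ell_p$-norm on $\mathbb R^d$, let

$$\gamma_n=n^{-1/p}\quad(2\le p\le\infty),\qquad \gamma_n=\sqrt{\frac{\min\{q,\,n,\,\log(ed/n)\}}{n}}\quad(1\le p<2).$$

For the Schatten $p$-norm on $d_1\times d_2$ matrices, with $d_1\le d_2$ and $d=d_1d_2$, let

$$\gamma_n=\min\{n,d_1\}^{1/2-1/p}\,n^{-1/2}\qquad(2\le p\le\infty).$$

In every case $\gamma_1=1$, the sequence $\gamma_n$ is nonincreasing, and $n\gamma_n$ is nondecreasing. We put $e_n=\gamma_n^{1+\nu}n^{-\nu}$.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for each of these norms, every $\nu\in[0,1]$ and all $d,T\ge1$,*

$$c\,\exp(-CT/d)\;e_{\min\{T,d\}}\;\le\;E(T)\;\le\;C\,\exp(-cT/d)\;e_{\min\{T,d\}}.$$

Thus $E(T)=\Theta(e_T)$ for $T\le d$. As an example, take the maximum norm with $\nu=1$ and $\varepsilon\le1$. Reaching error $\varepsilon$ takes $\Theta(1/\varepsilon)$ queries if $\varepsilon\ge1/d$, and $\Theta(d\log(2/(d\varepsilon)))$ queries otherwise. For the spectral norm, the error is $\Theta(1/T)$ up to $T=d_1$ and $\Theta(d_1/T^2)$ from there up to $T=d_1d_2$.

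*Side note.* Our hard functions have a global minimizer in $B$, and the lower bound allows queries and outputs anywhere in $\mathbb R^d$. Our method queries only points of $B$. Theorem 1 therefore also holds for unconstrained problems with a minimizer of norm at most one.

## 3 Lower Bounds

Section 3.1 introduces the smoothing device and Section 3.2 applies it to the maximum norm. We then turn to general norms and dimensions, and finally to randomized methods. Proofs are collected in Appendix A.

### 3.1 An Ordered Soft Maximum

The standard adversary builds a maximum of affine pieces, adding pieces as the queries arrive. Smoothing this maximum must not reveal pieces that have yet to be chosen. Guzmán and Nemirovski (2015) ensure this with a smoothing that is uniformly close to the maximum. In the maximum norm, uniform accuracy costs a logarithm of the number of pieces (see Epasto et al., 2020).

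The adversary needs less than this, because it may freely reveal *old* pieces. We therefore treat the arguments asymmetrically. Let $\varphi(t)=t_+-\tanh(t_+)$, where $t_+=\max\{t,0\}$, and define

$$S(a_0)=a_0,\qquad S(a_0,\dots,a_m)=a_0+\varphi\big(S(a_1,\dots,a_m)-a_0\big).$$

**Lemma 1.** *The function $S\colon\mathbb R^{m+1}\to\mathbb R$ is convex and $C^2$, and its gradient lies in the probability simplex. Moreover:*

*(a) $\xi^\top\nabla^2S(a)\,\xi\le8\|\xi\|_\infty^2$ for all $a$ and $\xi$.*

*(b) $\max\{a_0,\ \max_ia_i-m\}\le S(a)\le\max_ia_i$.*

*(c) If a maximal entry of $a$ has index at most $k$, then $S(a_0,\dots,a_m)$ and $S(a_0,\dots,a_k)$, viewed as functions on $\mathbb R^{m+1}$, have the same value and gradient at $a$.*

The approximation error $m$ in (b) is much larger than that of log-sum-exp. We can afford it because the usual construction already loses this much by shifting consecutive pieces apart.

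**Lemma 2.** *Let $a_0\equiv0$ and let $a_1,\dots,a_m$ be affine and $1$-Lipschitz with respect to $\|\cdot\|$. For $\delta>0$, put $\tau=\delta/(2m)$ and*

$$f_k(x)=\frac{\tau^{1+\nu}}8\,S\big(a_0(x)/\tau,\dots,a_k(x)/\tau\big),\qquad f=f_m.$$

*Then $f$ is convex, nonnegative and satisfies Eq. (1) with $L=1$. Moreover:*

*(a) If $a_i(x)\le0$ for all $i$, then $f(x)=0$.*

*(b) If $a_i(x)\ge\delta$ for some $i$, then $f(x)\ge\delta^{1+\nu}/(32m^\nu)$.*

*(c) If $\max_ia_i(x)$ is attained at an index at most $k$, then $f$ and $f_k$ have the same value and gradient at $x$.*

### 3.2 The Maximum Norm

Combining Lemma 2 with the classical adversary removes the logarithm.

**Proposition 1.** *For the maximum norm and $d>T$, we have $E(T)\ge1/(32(T+1)^\nu)$.*

For $\nu=1$, no deterministic method therefore improves on the guarantee of Eq. (2) by more than a factor of $256$.

### 3.3 Other Norms and Small Dimensions

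We say that $B$ *shatters $n$ functionals with margin $\gamma$* if there is a linear map $A\colon\mathbb R^d\to\mathbb R^n$ with

$$\|Ax\|_\infty\le\|x\|\ \text{ for all }x,\qquad A(B)\supseteq[-\gamma,\gamma]^n.$$

Srebro and Sridharan (2012) related this notion to nonsmooth optimization. Lemma 2 gives a smooth counterpart. Nesting the construction over $J$ scales, as Nemirovski and Yudin (1983) do for nonsmooth functions, also covers $T>d$.

**Proposition 2.** *For any norm, if $B$ shatters $n$ functionals with margin $\gamma$ and $T<nJ$ for an integer $J\ge1$, then*

$$E(T)\ge\exp(-10J)\,\gamma^{1+\nu}n^{-\nu}.$$

**Lemma 3.** *There are universal constants $c_0>0$ and $K\ge1$ with the following property. For the norms of Section 2, if $n=1$ or $n\le d/K$, then $B$ shatters $n$ functionals with margin $c_0\gamma_n$.*

Lemma 3 uses standard ideas from convex geometry. Its $\ell_1$ case follows from known results on random sign polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005). The use of the Sauer–Shelah lemma in the matrix case goes back to Elton (1983).

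### 3.4 Randomized and Parallel Methods

For $p\ge2$ and polynomially large dimension, neither randomness nor parallel queries improve the rate. We combine Lemma 2 with random directions, as used by Diakonikolas and Guzmán (2020).

**Proposition 3.** *Consider the $\ell_p$-norm with $2\le p\le\infty$ and a randomized method that makes $T$ rounds of $M$ queries in $B$. Let $n=T+1$. If $d\ge n\lceil32n^3\log(4Mn^2)\rceil$, then for some convex $f$ satisfying Eq. (1), the error is at least $e_n/512$ with probability at least $1/2$.*

## 4 Upper Bounds

Accelerated methods can be built by coupling a descent step with an online learner (Nesterov, 2005; Allen-Zhu and Orecchia, 2017). Mirror descent is a suitable learner when $d$ is very large, and cutting planes are suitable when $d$ is small. Section 4.1 gives one learner for both regimes and the range between them. Section 4.2 couples it with steepest descent, and Section 4.3 chooses its parameters.

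Related combinations of descent steps and cutting planes appear in Bubeck and Lee (2016) for the Euclidean norm. Loginov et al. (2026) use cuts at Steiner points for mismatched geometries. The guarantees of both methods contain logarithmic factors.

### 4.1 Between Mirror Descent and the Center of Gravity

Let $\Psi\colon B\to[0,\infty)$ be continuous and convex, let $\lambda\ge0$, and put $\Omega=\Psi+\frac{\lambda^2}2\|\cdot\|_2^2$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote entrywise norms. We say that $(\Psi,\lambda)$ has *resolution* $\gamma>0$ if

$$\Omega(u)+\Omega(v)-2\,\Omega\Big(\frac{u+v}2\Big)\ge2\qquad\text{whenever }u,v\in B,\ \|u-v\|\ge\gamma. \tag{3}$$

For a continuous convex function $V$ on $B$, define

$$\phi_w(u)=V(u)+\tfrac12\|w-\lambda u\|_2^2,\qquad Z(V)=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\Big(-\min_{u\in B}\phi_w(u)\Big)\,dw.$$

Up to a rescaling of $B$, the number $Z(0)$ is the Wills functional (Hadwiger, 1975), which also arises in sequential prediction (Mourtada, 2023). The *cost* of $(\Psi,\lambda)$ is $\max_B\Psi+\log Z(0)$.

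Let $u(w)$ minimize $\phi_w$ on $B$. For $\lambda>0$ it is unique and continuous in $w$. For $\lambda=0$ we use the same minimizer for all $w$. The *center* of $V$ is $\mathbb E[u(w)]\in B$, where $w$ has density proportional to $\exp(-\min_B\phi_w)$.

In round $t$, the learner plays the center $z_t$ of $\Psi+\sum_{s<t}\ell_s$. It then receives a vector $h_t$, which defines the hinge loss

$$\ell_t(u)=\big(1+\langle h_t,u-z_t\rangle\big)_+.$$

For $\lambda=0$ this is follow-the-regularized-leader. For large $\lambda$, the center approximates the center of gravity of $e^{-V}$.

**Proposition 4.** *Suppose $(\Psi,\lambda)$ has resolution $\gamma$ and cost at most $D$. If $\|h_t\|_*\le1/(4\gamma)$ for all $t$, then*

$$\sum_{t=1}^N\ell_t(u)\ge\frac N{10}-D\qquad\text{for every }u\in B.$$

The distribution of $u(w)$ need not be log-concave, so the inequality of Grünbaum (1960) does not apply to it. The proof shows instead that its tail probabilities are approximated, at resolution $\gamma$, by a log-concave function.

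### 4.2 Coupling with Steepest Descent

Fix $\alpha\in(0,1]$ and $\varepsilon>0$, and put $r=4\gamma\alpha$. Given the current point $x\in B$, one round consists of four steps.

1. Obtain $z$ from the learner. Put $y=(1-\alpha)x+\alpha z$ and $g=\nabla f(y)$.
2. Let $y^+$ minimize $\langle g,\cdot\rangle$ over $B\cap(y+rB)$. Choose $h$ with
$$\langle h,y-y^+\rangle=r\|h\|_*,\qquad\langle g-h,u-y^+\rangle\ge0\ \text{ for all }u\in B. \tag{4}$$
3. Put $P=(f(x)-f(y^+))_+$ and replace $x$ by the better of $x$ and $y^+$.
4. Send $h/\omega$ to the learner, where $\omega=4\gamma\|h\|_*+P/\alpha+\varepsilon/4$.

For the maximum norm, step 2 is a clipped sign step. The normalization in step 4 bounds the hinge loss of the minimizer without requiring knowledge of the optimal value.

**Proposition 5.** *A vector $h$ satisfying Eq. (4) always exists. Suppose the learner has resolution $\gamma$ and cost at most $D$, the initial error is at most $\Delta_0$, and $\Delta_0\ge\varepsilon\ge4(4\gamma)^{1+\nu}\alpha^\nu$. Then the error is at most $\varepsilon$ after any number of rounds*

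$$N>10D+\frac{80}\alpha\log\frac{\Delta_0}\varepsilon.$$

*These rounds use at most $2N+1$ queries.*

### 4.3 Choosing the Regularizer

It remains to match the margins of Lemma 3.

**Lemma 4.** *For the norms of Section 2, the following pairs $(\Psi,\lambda)$ exist.*

*(a) For each $1\le n\le d$, a pair with resolution $4\gamma_n$ and cost at most $20n$.*

*(b) For each $\theta\ge1$, a pair with resolution $4\gamma_d/\theta$ and cost at most $d+d\log(1+\theta)$.*

The delicate case is $p$ near $1$. There, $\Psi$ behaves like the entropy on small coordinates and is linear on large ones. This lowers its range from $\log d$ to $\log(ed/n)$, up to scaling. The Euclidean term supplies the missing curvature on the few large coordinates. Applying Proposition 5 with $\alpha=1/n$ for geometrically increasing $n$, and once more with the pair from (b), gives the upper bound of Theorem 1.

## 5 Conclusion

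We have determined the deterministic minimax error of Hölder-smooth convex optimization for all $\ell_p$-norms and for the Schatten norms with $p\ge2$. For $T\le d$ the bounds agree up to a universal factor. For $T>d$ they also identify the exponential decay, up to a universal factor in the exponent. The logarithm in the earlier lower bound for the maximum norm came from the smoothing technique. The logarithm in the upper bound for the $\ell_1$-norm is intrinsic, and its correct form is $\log(ed/T)$.

Several questions remain. Our upper bound counts queries only, and we have not analyzed the arithmetic cost of computing centers. The randomized lower bound covers only $p\ge2$ in high dimension. The Schatten norms with $p<2$ are not treated.

## Supplementary Material

## A Proofs

We prove the statements of Sections 3 and 4 in order and then deduce Theorem 1.

### A.1 Proofs for Section 3

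**Proof of Lemma 1.** The function $\varphi$ is $C^2$ and vanishes on $(-\infty,0]$. For $t\ge0$ we have $\varphi'=\tanh^2t$ and $\varphi''=2\tanh t\,(1-\tanh^2t)$. Hence, on all of $\mathbb R$,

$$0\le\varphi'\le1,\qquad0\le\varphi''\le2(1-\varphi'),\qquad\max\{0,t_+-1\}\le\varphi(t)\le t_+.$$

We use induction on $m$, the case $m=0$ being trivial. Write $U=S(a_1,\dots,a_m)$ and evaluate $\varphi'$ and $\varphi''$ at $U-a_0$. The gradient $\nabla S=(1-\varphi',\,\varphi'\nabla U)$ lies in the simplex.

Let dots denote derivatives in a direction $\xi$ with $\|\xi\|_\infty\le1$. By induction, $|\dot U|\le1$ and $0\le\ddot U\le8$. Thus

$$0\le\ddot S=\varphi'\,\ddot U+\varphi''\,(\dot U-\xi_0)^2\le8\varphi'+8(1-\varphi')=8.$$

This proves convexity and (a). The bounds on $\varphi$ give $S\ge a_0$ and $\max\{a_0,U\}-1\le S\le\max\{a_0,U\}$, so (b) follows by induction.

For (c), let $a_j$ be a maximal entry with $j\le k$. For every $l>j$, part (b) gives $S(a_{j+1},\dots,a_l)-a_j\le0$, and $\varphi=\varphi'=0$ at such a point. So $S(a_j,\dots,a_m)$ and $S(a_j,\dots,a_k)$ both have value $a_j$, and both have the $j$-th unit vector as gradient. The two functions in (c) arise from these by the same $j$ steps of the recursion. The chain rule completes the proof. ∎

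**Proof of Lemma 2.** Convexity, nonnegativity, (a) and (c) follow directly from Lemma 1. In the situation of (b),

$$f(x)\ge\frac{\tau^\nu}8(\delta-m\tau)=\frac\delta{16}\Big(\frac\delta{2m}\Big)^\nu\ge\frac{\delta^{1+\nu}}{32m^\nu}.$$

Since the pieces are $1$-Lipschitz, Lemma 1 gives $\|\nabla f\|_*\le\tau^\nu/8$ and $0\le\xi^\top\nabla^2f\,\xi\le\tau^{\nu-1}\|\xi\|^2$. The Cauchy–Schwarz inequality for the form $\nabla^2f$ then yields $\|\nabla^2f\,\xi\|_*\le\tau^{\nu-1}\|\xi\|$. A bound on this induced norm of the Hessian is a Lipschitz constant for the gradient (Balles et al., 2020, Proposition 3). Therefore

$$\|\nabla f(x)-\nabla f(y)\|_*\le\tau^\nu\min\{1,\|x-y\|/\tau\}\le\|x-y\|^\nu.\qquad∎$$

In the adversary arguments below, we treat the output of the method as one further query. The numbers $m$ and $\delta$, and hence $\tau$, are fixed in advance.

**Proof of Proposition 1.** Take $m=T+1$ and $\delta=1$. Given the query $x_t$, choose an unused coordinate $i_t$ that maximizes $|x_{t,i}|$. Choose a sign $s_t$ with $s_tx_{t,i_t}\le0$, put $a_t(x)=1-s_tx_{i_t}$, and answer with $f_t$.

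For $l>t$ we have

$$a_l(x_t)\le1+|x_{t,i_l}|\le1+|x_{t,i_t}|=a_t(x_t).$$

By Lemma 2(c), all answers agree with $f$. The point with entries $s_t$ in the coordinates $i_t$ and zeros elsewhere lies in $B$, and $f$ vanishes there. The output satisfies $a_m(x_m)\ge1$, so Lemma 2(b) gives the claim. ∎

**Proof of Proposition 2.** Pad the sequence of queries, including the output, to length $nJ$. Divide it into $J$ stages of $n$ queries. Write $v=Ax/\gamma$ and put

$$\rho_j=3^{-j},\qquad m=2nJ,\qquad\delta=\gamma\rho_J^2/2.$$

We construct centers $c_0=0$ and $c_j=c_{j-1}+\rho_js_j$ with $s_j\in\{\pm1\}^n$. Whatever the signs,

$$\|c_l-c_j\|_\infty\le\rho_j/2\qquad\text{for }l\ge j\ge0.$$

At a query $v$ in stage $j$, choose a coordinate $i$ that maximizes $|v_i-c_{j-1,i}|$ among those not yet used in this stage. Choose $s_{j,i}$ so that

$$|v_i-c_{j,i}|=|v_i-c_{j-1,i}|+\rho_j.$$

Append the two pieces

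$$x\mapsto\gamma\rho_j\Big(\pm\big((Ax)_i/\gamma-c_{j,i}\big)-\rho_j/2\Big),$$

which are $1$-Lipschitz. Answer with $f_k$, where $k$ is the number of pieces appended so far.

We now check consistency at this query. Let $b=\|v-c_j\|_\infty$, so that $b\ge\rho_j$. Every coordinate $i'$ used later in the stage satisfies

$$|v_{i'}-c_{j,i'}|\le|v_{i'}-c_{j-1,i'}|+\rho_j\le|v_i-c_{j,i}|.$$

So $b$ is attained at a coordinate that has already been used. An existing piece therefore attains the largest value among all pieces of stage $j$, namely

$$\gamma\rho_j(b-\rho_j/2)\ge\gamma\rho_jb/2\ge\delta.$$

A piece from a stage $l>j$ has value at most

$$\gamma\rho_l(b+\rho_j/2)\le\gamma\cdot\frac{\rho_j}3\cdot\frac{3b}2=\gamma\rho_jb/2.$$

By Lemma 2(c), the answer agrees with $f$.

Since $\|c_J\|_\infty\le1/2$, some $x^\star\in B$ satisfies $Ax^\star=\gamma c_J$. All pieces are nonpositive at $x^\star$, so $f(x^\star)=0$. By Lemma 2(b), the error of the output is at least

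$$\frac{(\gamma\,9^{-J}/2)^{1+\nu}}{32(2nJ)^\nu}\ge\frac{\gamma^{1+\nu}n^{-\nu}}{256\,J\,81^J}.$$

Finally, $256\,J\,81^J\le(256\cdot81)^J\le\exp(10J)$. ∎

**Proof of Lemma 3.** For $n=1$, any functional of dual norm one works. For $\ell_p$ with $p\ge2$, take the first $n$ coordinates. For matrices with $n\le d_1$, take the first $n$ diagonal entries. Each of these choices has margin $\gamma_n$. Two cases remain.

*The $\ell_p$-norm with $p<2$.* Let $1\le k\le\min\{q,n\}$ be an integer. Split $\{1,\dots,n\}$ into $k$ blocks of size at most $2n/k$. Fix $y\in\mathbb R^n$ and let $\sigma$ be uniform on $\{\pm1\}^n$.

For a block $I$, the symmetric variable $Y=\langle y_I,\sigma_I\rangle$ satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr(Y\ge\|y_I\|_2/2)\ge3/32>1/11$. The blocks are independent and $\|y_I\|_2\ge\sqrt{k/(2n)}\,\|y_I\|_1$. Hence

$$\Pr\Big(\langle y,\sigma\rangle\ge\sqrt{k/(8n)}\,\|y\|_1\Big)\ge11^{-k}. \tag{5}$$

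For a class of events of VC dimension $v$, the expected supremum of the difference between probabilities and frequencies in $d$ independent samples is at most $C_0\sqrt{v/d}$, with $C_0$ universal (Vershynin, 2018, Theorem 8.3.23). Halfspaces in $\mathbb R^n$ have VC dimension $n+1\le2n$. Suppose that

$$d/n\ge8C_0^2\,121^k. \tag{6}$$

Then there are sign vectors $\sigma^1,\dots,\sigma^d$ such that, for every $y$, at least a fraction $11^{-k}/2$ of them satisfy the event in Eq. (5).

Let $A$ have the columns $d^{-1/q}\sigma^j$. Its rows have $\ell_q$-norm one, so $\|Ax\|_\infty\le\|x\|_p$. Since $k\le q$,

$$\|A^\top y\|_q\ge\big(11^{-k}/2\big)^{1/q}\sqrt{k/(8n)}\,\|y\|_1\ge\tfrac1{22}\sqrt{k/(8n)}\,\|y\|_1.$$

The left side is the support function of $A(B)$. So $A(B)$ contains the cube of radius $\frac1{22}\sqrt{k/(8n)}$.

Choose the largest integer $k\le\min\{q,n\}$ satisfying Eq. (6). If $K\ge968C_0^2$, then $k\ge1$. Since $k+1\le2k$ violates one of the constraints, $k$ is at least a universal multiple of $\min\{q,n,\log(ed/n)\}$.

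*Matrices with $d_1<n\le d/9$.* Put $b=\lceil8n/d_1\rceil$ and $a=\min\{b,d_1\}$. Note that $b\le9n/d_1\le d_2$. At least half of all $a\times b$ sign matrices have spectral norm at most $C'\sqrt b$, with $C'$ universal (Vershynin, 2018, Theorem 4.4.5). By the Sauer–Shelah lemma, these matrices realize every sign pattern on some set of $\lfloor ab/2\rfloor\ge ab/4$ entries.

Place $\lfloor d_1/a\rfloor\ge d_1/(2a)$ such blocks along the diagonal. They fit, since they occupy at most $d_1$ rows and $\max\{d_1,b\}\le d_2$ columns. We obtain at least $d_1b/8\ge n$ entries on which every sign pattern is realized by a matrix of Schatten $p$-norm at most

$$d_1^{1/p}\,C'\sqrt b\le3C'/\gamma_n.$$

Let $A$ select $n$ of these entries. By convexity, the margin is at least $\gamma_n/(3C')$. ∎

**Proof of Proposition 3.** Put $b=\lceil32n^3\log(4Mn^2)\rceil$ and $\gamma=n^{-1/p}$. Choose disjoint blocks $I_1,\dots,I_n$ of $b$ coordinates and independent uniform signs $\sigma_i$ on them. Define

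$$v_t(x)=b^{-1/q}\sum_{i\in I_t}\sigma_ix_i,\qquad a_t(x)=\gamma\Big(1-\frac t{2n}\Big)-v_t(x).$$

These pieces are $1$-Lipschitz, and they are negative at $(nb)^{-1/p}\sigma\in B$. Apply Lemma 2 with $m=n$ and $\delta=\gamma/4$.

Run the method, answering round $t$ with $f_t$ and treating the output as round $n$. A query $x$ in round $t$ is then independent of $v_t,\dots,v_n$. Since $b^{-2/q}\|x_{I_l}\|_2^2\le1/b$ and $\gamma^2\ge1/n$, Hoeffding's inequality gives

$$\Pr\big(|v_l(x)|>\gamma/(4n)\big)\le2\exp\big(-b/(32n^3)\big)\le\frac1{2Mn^2}\qquad(l\ge t).$$

With probability at least $1/2$, none of these at most $Mn^2$ events occurs. In that case, $a_t(x)\ge a_l(x)$ for every query $x$ in round $t$ and every $l>t$. So the run coincides with the run on $f$. The output satisfies $a_n\ge\gamma/4$ and thus has error at least $e_n/512$. Averaging over $\sigma$ yields a fixed $f$ with the stated property. ∎

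### A.2 Proofs for Section 4

**Proof of Proposition 4.** Fix a round. Write $V=\Psi+\sum_{s<t}\ell_s$ and drop the index $t$. We first show that

$$Z(V+\ell)\le\exp(-1/10)\,Z(V). \tag{7}$$

The function $\phi_w-\Omega$ is convex, so Eq. (3) also holds for $\phi_w$. Apply it to $u$ and $u(w)$, and bound the value at their midpoint from below by $\min_B\phi_w$. This gives

$$\phi_w(u)\ge\min_B\phi_w+2\qquad\text{whenever }u\in B,\ \|u-u(w)\|\ge\gamma. \tag{8}$$

Draw $w$ as in the definition of the center, and put $X=\langle h,u(w)-z\rangle$. This variable is bounded and has mean zero. For $s\in\mathbb R$, let $B_s=\{u\in B:\langle h,u-z\rangle\ge s\}$ and

$$Q(s)=\frac{\int\exp(-\min_{B_s}\phi_w)\,dw}{\int\exp(-\min_B\phi_w)\,dw},$$

where an empty minimum is $+\infty$.

The function $\phi_w(u)$ is jointly convex in $(w,u)$. Hence $\min_{B_s}\phi_w$ is jointly convex in $(w,s)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $Q$ is log-concave. If $X\ge s$, then $u(w)\in B_s$ and the two minima agree. Therefore $Q(s)\ge G(s):=\Pr(X\ge s)$.

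We now use an argument familiar for distributions with increasing hazard rate (Barlow and Marshall, 1964). Every random variable satisfies $\Pr(G(X)\le a)\le a$ for $a\in[0,1]$. By Jensen's inequality,

$$\log Q(0)\ge\mathbb E\log Q(X)\ge\mathbb E\log G(X)\ge\int_0^1\log a\,da=-1.$$

Let $\beta=\Pr(X\ge-1/4)$. If $X<-1/4$, then every $u\in B_0$ satisfies $\langle h,u-u(w)\rangle>1/4$, and hence $\|u-u(w)\|\ge\gamma$. By Eq. (8),

$$e^{-1}\le Q(0)\le\beta+(1-\beta)e^{-2}.$$

Thus $\beta\ge1/(e+1)$.

Next, suppose that $X\ge-1/4$. If $\|u-u(w)\|<\gamma$, then $\ell(u)\ge1/2$. Otherwise Eq. (8) applies. In either case,

$$\phi_w(u)+\ell(u)\ge\min_B\phi_w+1/2.$$

For the remaining $w$, adding $\ell\ge0$ cannot decrease the minimum. Consequently,

$$\frac{Z(V+\ell)}{Z(V)}\le1-\frac{1-e^{-1/2}}{e+1}<0.9,$$

which proves Eq. (7).

Finally, evaluating $\phi_w$ at a fixed $u\in B$ shows that $Z(V)\ge e^{-V(u)}$ for every $V$. Also $Z(\Psi)\le Z(0)$, since $\Psi\ge0$. Iterating Eq. (7) gives

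$$\exp\Big(-\Psi(u)-\sum_{t\le N}\ell_t(u)\Big)\le\exp(-N/10)\,Z(0).$$

Taking logarithms completes the proof. ∎

**Proof of Proposition 5.** The point $y$ belongs to $B$ and to the interior of $y+rB$. So the normal cone of $B\cap(y+rB)$ at $y^+$ is the sum of the two normal cones. Write $-g=n_1+n_2$, with $n_1$ normal to $B$ and $n_2$ normal to $y+rB$ at $y^+$. Then $h=-n_2$ satisfies Eq. (4).

Integrating Eq. (1) gives $f(y^+)\le f(y)+\langle g,y^+-y\rangle+r^{1+\nu}$. The assumption on $\varepsilon$ gives $r^{1+\nu}\le\alpha\varepsilon/4$. By convexity and Eq. (4), every $u\in B$ satisfies

$$\begin{aligned}f(u)&\ge f(y)+\langle g,y^+-y\rangle+\langle g,u-y^+\rangle\\&\ge f(y^+)-\alpha\varepsilon/4+\langle h,u-y\rangle+r\|h\|_*.\end{aligned}$$

Let $x^\star$ minimize $f$ on $B$, and let $\Delta=f(x)-f(x^\star)$ at the start of the round. Take $u=(1-\alpha)x+\alpha x^\star$. Then $u-y=\alpha(x^\star-z)$ and $f(u)\le f(x)-\alpha\Delta$. Using $f(y^+)\ge f(x)-P$ and dividing by $\alpha$, we obtain

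$$\langle h,z-x^\star\rangle\ge4\gamma\|h\|_*+\Delta-\frac P\alpha-\frac\varepsilon4=\omega+\Delta-\frac{2P}\alpha-\frac\varepsilon2.$$

The hinge loss of this round therefore satisfies

$$\ell(x^\star)\le\frac{(2P/\alpha+\varepsilon/2-\Delta)_+}\omega\le2.$$

It vanishes if $\Delta\ge\varepsilon$ and $P\le\alpha\Delta/4$.

Suppose the error still exceeds $\varepsilon$ after $N$ rounds. The error never increases, so $\Delta>\varepsilon$ in every round. Each round with $P>\alpha\Delta/4$ multiplies the error by at most $\exp(-\alpha/4)$. There are thus at most $(4/\alpha)\log(\Delta_0/\varepsilon)$ such rounds. Since $\|h/\omega\|_*\le1/(4\gamma)$, Proposition 4 gives

$$\frac N{10}-D\le\sum_{t\le N}\ell_t(x^\star)\le\frac8\alpha\log\frac{\Delta_0}\varepsilon.$$

This contradicts the choice of $N$. The method queries the starting point once, and $y$ and $y^+$ in each round. ∎

**Proof of Lemma 4.** We first bound $Z(0)$. If $\lambda=0$, then $Z(0)=1$. In general, suppose that $\lambda\|u\|_1\le\rho$ on $B$. For any $a>0$,

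$$\min_{u\in B}\tfrac12\|w-\lambda u\|_2^2\ge-a\rho+\sum_i\min_{v\in\mathbb R}\Big(\tfrac12(w_i-v)^2+a|v|\Big).$$

The inner minimum equals $w_i^2/2$ if $|w_i|\le a$, and $a|w_i|-a^2/2$ otherwise. Integrating coordinate by coordinate gives

$$\log Z(0)\le a\rho+d\log\big(1+\exp(-a^2/2)/a\big). \tag{9}$$

*Part (a).* If $\gamma_n=1$, take $\Psi=0$ and $\lambda=0$. Then Eq. (3) is vacuous, because $B$ has diameter $2$. The remaining possibilities are covered by four cases.

*Case 1: $2\le p<\infty$, for vectors or for matrices with $n\le d_1$.* Take $\Psi=n\|\cdot\|^p$ and $\lambda=0$, with cost $n$. Clarkson's inequality, which also holds for Schatten norms (McCarthy, 1967), states that

$$\|u\|^p+\|v\|^p-2\Big\|\frac{u+v}2\Big\|^p\ge2\Big\|\frac{u-v}2\Big\|^p.$$

So Eq. (3) holds whenever $\|u-v\|\ge2n^{-1/p}$.

*Case 2: matrices with $n>d_1$.* Take $\Psi=\|\cdot\|_2^2/\gamma_n^2$ and $\lambda=0$. The cost is at most $d_1^{1-2/p}/\gamma_n^2=n$. The left side of Eq. (3) equals $\|u-v\|_2^2/(2\gamma_n^2)$, which is at least $2$ whenever $\|u-v\|\ge2\gamma_n$.

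*Case 3: $1<p<2$ and $\gamma_n^2=q/n$.* Take $\Psi=n\|\cdot\|_p^2$ and $\lambda=0$, with cost $n$. By Ball et al. (1994),

$$\|u\|_p^2+\|v\|_p^2-2\Big\|\frac{u+v}2\Big\|_p^2\ge\frac{p-1}2\|u-v\|_p^2.$$

Since $(p-1)q\ge1$, Eq. (3) holds whenever $\|u-v\|_p\ge2\gamma_n$.

*Case 4: $1\le p<2$ and $\gamma_n^2=s/n$, where $s=\log(ed/n)\le q$.* Put

$$k=n/s,\qquad\lambda=k^{1/p},\qquad b=d^{-1/p}.$$

Since $s\ge1$, we have $k\le d$ and $\log(2d/k)\le s+\log s\le2s$. Let $\Psi(u)=\sum_i\psi(u_i)$, where $\psi$ is the even $C^1$ function with $\psi(0)=0$ and

$$\psi''(t)=\begin{cases}k(|t|+b)^{p-2},&|t|<1/\lambda,\\0,&|t|>1/\lambda.\end{cases}$$

For the resolution, note that $\lambda^2=k\lambda^{2-p}$. Hence $\psi''(t)+\lambda^2\ge k(|t|+b)^{p-2}$ for all $|t|\ne1/\lambda$. For $u\in B$, the vector with entries $|u_i|+b$ has $\ell_p$-norm at most $2$. Hölder's inequality gives

$$\|\xi\|_p^2\le2^{2-p}\sum_i(|u_i|+b)^{p-2}\xi_i^2.$$

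Thus, along any segment in $B$ with direction $\xi$, the second derivative of $\Omega$ is almost everywhere at least $\frac k2\|\xi\|_p^2$. The left side of Eq. (3) is therefore at least $k\|u-v\|_p^2/8$. This is at least $2$ whenever $\|u-v\|_p\ge4/\sqrt k=4\gamma_n$.

For the cost, observe that for $t\ge0$,

$$\psi'(t)\le k(t+b)^{p-1}\int_0^{1/\lambda}\frac{dx}{x+b}\le k(t+b)^{p-1}\log(2d/k)\le2n(t+b)^{p-1}.$$

So $\psi(t)\le2n(|t|+b)^p$, and $\Psi\le8n$ on $B$. Moreover, every $u\in B$ satisfies

$$\lambda\|u\|_1\le k^{1/p}d^{1/q}=k(d/k)^{1/q}\le e^2k.$$

Applying Eq. (9) with $a=\sqrt{2s}$ gives $\log Z(0)\le e^2k\sqrt{2s}+de^{-s}\le11n$. The cost is at most $19n$.

*Part (b).* Let $\kappa=1$ if $p\ge2$, and $\kappa=d^{1/p-1/2}$ if $p<2$. For each of our norms, $\|u\|\le\kappa\|u\|_2$ for all $u$, and $\|u\|_1\le d\gamma_d/\kappa$ on $B$. For matrices, the second inequality follows from $\|u\|_1\le\sqrt d\,\|u\|_2\le\sqrt d\,d_1^{1/2-1/p}$.

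Take $\Psi=0$ and $\lambda=\theta\kappa/\gamma_d$. The left side of Eq. (3) is $\lambda^2\|u-v\|_2^2/4$, which is at least $4$ whenever $\|u-v\|\ge4\gamma_d/\theta$. The bound on the cost is Eq. (9) with $\rho=\theta d$ and $a=1/\theta$. ∎

### A.3 Proof of Theorem 1

Let $n=\min\{T,d\}$. The monotonicity properties of $\gamma_k$ imply

$$e_l\le e_k\le(l/k)^3e_l\qquad(1\le k\le l\le d). \tag{10}$$

*Lower bound.* Put $k=\max\{1,\lfloor n/K\rfloor\}$ and $J=\lfloor T/k\rfloor+1$. Then $n/(2K)\le k\le n$ and $T<kJ$. Also,

$$J\le1+2KT/n\le1+2K(1+T/d).$$

Lemma 3 and Proposition 2, with $c_0\le1$ without loss of generality, give

$$E(T)\ge c_0^2\exp(-10J)\,e_k\ge c_0^2\exp(-10-20K)\exp(-20KT/d)\,e_n.$$

*Upper bound.* One query suffices to reach error at most $1$. Indeed, if $x$ minimizes $\langle\nabla f(0),\cdot\rangle$ on $B$, then

$$f(x)\le f(0)+\langle\nabla f(0),x^\star\rangle+1\le f(x^\star)+1.$$

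Put $\varepsilon_k=1024\,e_k$, so that this point has error at most $\varepsilon_1$. Let $2\le k\le d$ and suppose we have a point of error at most $\varepsilon_{\lceil k/2\rceil}$. By Eq. (10), this is at most $8\varepsilon_k$. Apply Proposition 5 with $\alpha=1/k$, $\varepsilon=\varepsilon_k$ and the pair from Lemma 4(a). Its hypothesis holds because

$$4(16\gamma_k)^{1+\nu}k^{-\nu}\le\varepsilon_k.$$

We reach error $\varepsilon_k$ within $200k+80k\log8+1$ rounds. Since $\lceil k/2\rceil\le2k/3$, these costs sum geometrically. So for every $k\le d$, error $\varepsilon_k$ is reached with at most $C_1k$ queries, where $C_1\ge1$ is universal.

Now let $\theta\ge1$ and start from a point of error at most $\varepsilon_d$. Apply Proposition 5 with $\alpha=1/d$, $\varepsilon=\varepsilon_d/\theta$ and the pair from Lemma 4(b). Its hypothesis holds because

$$4(16\gamma_d/\theta)^{1+\nu}d^{-\nu}\le\varepsilon_d/\theta.$$

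In total, error $\varepsilon_d/\theta$ is reached with at most $C_2d(1+\log\theta)$ queries, where $C_2\ge C_1$ is universal.

If $T\ge C_2d$, choose $\log\theta=T/(C_2d)-1$. This gives

$$E(T)\le1024\exp\big(1-T/(C_2d)\big)\,e_d.$$

If $T<C_2d$, choose $k=\max\{1,\lfloor T/C_2\rfloor\}$. Then $n/(2C_2)\le k\le n$, and $T$ queries suffice to reach error $\varepsilon_k$. By Eq. (10),

$$E(T)\le1024(2C_2)^3e_n\le1024(2C_2)^3\exp\big(1-T/(C_2d)\big)\,e_n.$$

Both estimates have the required form. ∎
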